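# Limits of normalization in spectral clustering for stochastic blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Bickel showed that normalizing the adjacency matrix $A$ by degrees can reduce the within-class variance of a spectral embedding by a constant factor. We determine how far this reduction can go. For any fixed number of classes and any diverging degree, we find the exact asymptotic minimum of the variance over all matrices $XAX$ with $X$ nonnegative and diagonal. Here $X$ may depend on the whole graph and on the true labels. For two symmetric classes whose edge probabilities have ratio $r$, the known factor $\frac14+\frac32\frac{r}{1+r^2}$ can be lowered to $\frac{r}{1+r^2}$ and no further. Replacing degrees by leverage scores attains this value. For bounded two-sided normalizations $XAY$ and two classes, we find a sharp threshold. On one side a positive floor remains, and on the other the variance can be reduced by an arbitrarily large factor.

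## 1. Introduction

Much relational data comes as a network, and one of the first questions asked of a network is whether its nodes form communities. Spectral clustering maps each node to a row of a matrix of leading eigenvectors, and then groups the rows. The adjacency matrix is seldom used as it stands. It is rescaled by square roots of degrees [12], by other powers [1], by regularized degrees [15], or until it is doubly stochastic [20]. The rows of the embedding are often rescaled again afterwards [8, 12].

Sarkar and Bickel [16] gave a quantitative reason for this practice. In a two-class stochastic blockmodel they computed the spread of each class around its center, for $A$ and for $D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix. Over a wide range of parameters the second is smaller by a constant factor. Later work extended such calculations to more classes and to parametric families of normalizations. This leaves open how much a normalization could gain if its $n$ node weights were chosen freely.

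We answer this question exactly for symmetric normalizations. A node weight can slide a point along its ray from the origin, and so it can cancel the radial part of the noise. We show that the angular part cannot be cancelled, and can only be traded between classes. The difficulty is that the weights are chosen after the graph is seen, and may have wildly different magnitudes. We assume nothing about them or about the spectral gap.

With separate row and column weights the answer changes. The column weights can then be fitted to the angular noise of one class, provided that a random linear system has a positive solution. For two classes we locate the threshold at which this becomes possible.

A caution is in order. Our results concern the variance criterion of [16]. They are not lower bounds on misclassification, and they are asymptotic.

## 2. Preliminaries and relation to previous work

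**Definition 2.1 (Blockmodel).** Fix $K\ge2$, positive proportions $\pi_1,\dots,\pi_K$, and an invertible symmetric matrix $B$ with positive entries. The classes $C_1,\dots,C_K$ have sizes $n\pi_a$, and $Z$ is the $n\times K$ membership matrix. Distinct nodes $i\in C_a$ and $j\in C_b$ are joined independently with probability $P_{ij}=\rho_nB_{ab}$. We assume that $\rho_n\to\rho_\infty$, where $\rho_\infty\max B_{ab}<1$, and that $\Delta:=n\rho_n\to\infty$.

**Definition 2.2 (Normalizations).** A *symmetric normalization* is a nonzero matrix $XAX$, where $X=\operatorname{diag}(x)$ is nonnegative. A *two-sided normalization* is a matrix $XAY$, where $X$ and $Y$ are positive and diagonal. The weights may depend on $A$, $Z$ and the parameters in any way.

The matrix $XAY$ is similar to $(XY)^{1/2}A(XY)^{1/2}$, and its right eigenvectors are those of the latter multiplied by $(XY^{-1})^{1/2}$. Thus a two-sided normalization is a symmetric one followed by a rescaling of the rows of the embedding.

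Our main lower bound needs only Definition 2.1. Some other results use the degree condition of [16].

**Assumption 2.1.** $\Delta/\log n\to\infty$.

### 2.1. Quality metrics

The *leading subspace* of $M$ is spanned by $K$ right eigenvectors whose eigenvalues are largest in absolute value. Our lower bounds hold however ties are broken. Let $Q$ be an orthonormal basis of this subspace, with rows $Q_i$ and class centers $\bar Q_a$. Define
$$V_a(M)=\sum_{i\in C_a}\|Q_i-\bar Q_a\|^2,\qquad V(M)=\sum_aV_a(M).$$
In the notation of [16], $V_a=n\pi_ad_{aa}^2$. If $\Pi$ projects onto the vectors that are constant on each class, then $V=\|(I-\Pi)Q\|_F^2$. Using a basis with Gram matrix $I+o(1)$ changes each $V_a$ by a factor $1+o(1)$.

Section 3 states the results. Section 4 treats bounded weights and constructs the optimal normalization. Section 5 proves the lower bound for arbitrary weights, and Section 6 proves the two-sided threshold.

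### 2.2. What previous work provides

Tang and Priebe [18] extended the variance formulas of [16] to $K$ classes and proved central limit theorems. They, and Cape, Tang and Priebe [3], compared the two standard embeddings by Chernoff information. Ali and Couillet [1] and Ke and Wang [9] optimized a degree exponent, for detectability and for estimation rates respectively. Fan et al. [5] and Park and Hao [14] obtained limit laws for $D^{-p}AD^{-p}$ and related matrices. These works study prescribed families of weights. We know of no earlier bound on the variance that is uniform over all weights.

Besides standard concentration and random matrix facts, we use two results. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 2.1** (Le, Levina and Vershynin [11], Theorem 1.1). *Let $d=n\max P_{ij}$. With probability at least $1-1/n$ the following holds. If $A'$ is obtained by deleting the edges at any set of at most $10n/d$ nodes, and $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C_0(\sqrt d+\sqrt{d'})$.*

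**Theorem 2.2** (Gordon [7], in the form given in [19]). *Let the matrix $\Xi$ and the vectors $g,h$ have independent standard normal entries. For compact sets $\mathcal S,\mathcal T$ and real $t$,*
$$\mathbb P\Big(\min_{u\in\mathcal S}\max_{z\in\mathcal T}z^T\Xi u<t\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal S}\max_{z\in\mathcal T}\big(\|u\|\,g^Tz+\|z\|\,h^Tu\big)\le t\Big).$$

We write $C_0,c_0$ for positive constants that may change from line to line, and $\|\cdot\|$ for the Euclidean or operator norm. For vectors or matrices with $n$ rows, **$U=U'+O(\eta)$ means $\|U-U'\|_n=O(\eta)$**, and likewise for $o(\eta)$. Adding "on $J$" restricts this to the rows in $J$.

| Symbol | Meaning |
|---|---|
| $\Vert U\Vert_n$ | $n^{-1/2}\Vert U\Vert_F$ |
| $U_J$ | $U$ with the rows outside $J$ set to zero |
| $\bar f\in\mathbb R^K$ | the class means of $f$, so that $\Pi f=Z\bar f$ |
| $d_i$, $\varepsilon$ | the degree of $i$, and $\Delta^{-1/2}$ |
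| $\sigma_{ab}^2$ | $B_{ab}(1-\rho_\infty B_{ab})$ |
| $G$, $E$ | $B\operatorname{diag}(\pi)$, and $A-\rho_nZBZ^T$ |
| $\zeta(w)$, $\zeta$ | $\varepsilon E\operatorname{diag}(w)ZG^{-1}$, and $\zeta(\mathbf 1)$ |

## 3. Main results

Define the positive numbers
$$q_{ak}=\sum_b\frac{\sigma_{ab}^2\,\big((B^{-1})_{bk}\big)^2}{\pi_b},\qquad V_*=\min_{s\in(0,\infty)^K}\ \sum_{a\ne k}\frac{s_a}{s_k}\,q_{ak}.$$
The minimum is attained. Finding it is Osborne's matrix balancing problem [13].

**Theorem 3.1.** *In the model of Definition 2.1,*
$$\Delta\,\inf_XV(XAX)\xrightarrow{P}V_*,$$
*where the infimum is over all symmetric normalizations. More precisely:*

(a) *Fix $R,\eta>0$. W.h.p., for every $X$ with $\Delta V(XAX)\le R$, there is $s\in(0,\infty)^K$ such that*
$$\Delta V_a(XAX)\ge\sum_{k\ne a}\frac{s_a}{s_k}q_{ak}-\eta\qquad\text{for all }a.$$

(b) *For every $s\in(0,\infty)^K$ there is a normalization with $\Delta V_a\xrightarrow{P}\sum_{k\ne a}(s_a/s_k)q_{ak}$ for all $a$.*

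The next normalization uses neither labels nor edge probabilities. Let $Q$ hold the $K$ leading orthonormal eigenvectors of $A$, and put
$$x_i^{\rm lev}=1/\max\big(\sqrt n\,\|Q_i\|,\tfrac12\big).$$
Apart from the truncation, this replaces the degree of $i$ by its leverage score $\|Q_i\|^2$.

**Theorem 3.2.** *Under Assumption 2.1,*
$$\Delta V(X^{\rm lev}AX^{\rm lev})\xrightarrow{P}\sum_{a\ne k}(\pi_a/\pi_k)^2q_{ak}.$$
*This equals $V_*$ when the classes have equal sizes and $q$ is symmetric. In general, multiplying $x^{\rm lev}$ on $C_a$ by $\sqrt{s_a}/\pi_a$, for a minimizer $s$, attains $V_*$.*

The last adjustment uses the labels. Under Assumption 2.1 these can be recovered exactly; see, for example, [17].

**Remark (Two classes).** Let $K=2$ and $\rho_\infty=0$, and write $B_{11}=\alpha$, $B_{22}=\beta$, $B_{12}=\gamma$. With $\mu_1=\pi_1\alpha+\pi_2\gamma$ and $\mu_2=\pi_1\gamma+\pi_2\beta$,
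$$V_*=2\sqrt{q_{12}q_{21}}=\frac{2\gamma\sqrt{\alpha\beta\mu_1\mu_2}}{\pi_1\pi_2(\alpha\beta-\gamma^2)^2}.$$
The variance of either class can be reduced by any constant factor. But as long as both variances are $O(1/\Delta)$, they obey $\Delta^2V_1V_2\ge q_{12}q_{21}-o_P(1)$.

**Corollary 3.3.** *Suppose that the classes have equal sizes, $B_{aa}=\alpha$, and $B_{ab}=\gamma\ne\alpha$ for $a\ne b$. Let $\rho_\infty=0$ and $\theta=(\alpha-\gamma)/(\alpha+(K-1)\gamma)$. Under Assumption 2.1, for fixed $p$,*
$$\frac{\inf_XV(XAX)}{V(A)}\xrightarrow{P}\frac{(K-1)(1-\theta)(K-1+\theta)}{K(K-1+\theta^2)},\qquad\frac{V(D^{-p}AD^{-p})}{V(A)}\xrightarrow{P}1-\frac{K\theta^2(2p-p^2)}{K-1+\theta^2}.$$

For $K=2$ and $r=\gamma/\alpha$, these limits are as follows.

| Normalization | Variance relative to $A$ |
|---|---|
| $D^{-1/2}AD^{-1/2}$, as in [16] | $\frac14+\frac32\frac r{1+r^2}$ |
| best degree power, $p=1$ | $\frac{2r}{1+r^2}$ |
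| leverage scores, optimal among all $XAX$ | $\frac r{1+r^2}$ |

The optimum is therefore at most half the value in [16], and the gain is unbounded as $r\to0$ or $r\to\infty$. In contrast, the first limit in the corollary tends to $1-1/K$ as $\theta\to0$. With many weakly separated classes, no symmetric normalization helps much.

We turn to two-sided normalizations, with $K=2$. Let $\mathcal D_L$ be the set of diagonal matrices with diagonal entries in $[1/L,L]$. For a standard normal $g$, put $\psi(\tau)=\mathbb E(g+\tau)_+^2$. Define
$$\nu_{ab}=B_{ab}/\sigma_{ab},\qquad\delta_a=\min_{\tau\in\mathbb R}\big\{\pi_1\psi(\tau\nu_{a1})+\pi_2\psi(-\tau\nu_{a2})\big\}.$$

**Theorem 3.4.** *Let $K=2$ and let Assumption 2.1 hold.*

(a) *Suppose that $\pi_a>\delta_a$ for both classes. Then there is $c_0>0$ such that, for every fixed $L$, w.h.p. all $X,Y\in\mathcal D_L$ satisfy $\Delta V(XAY)\ge c_0$.*

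(b) *Suppose that $\pi_a<\delta_a$ for some class. Then for every $\eta>0$ there is $L$ such that w.h.p. some $X,Y\in\mathcal D_L$ satisfy $\Delta V(XAY)\le\eta$.*

**Corollary 3.5.** *Case (a) holds if $\pi_1=1/2$ and $B_{12}\notin\{B_{11},B_{22}\}$. Case (b) holds if $\pi_1\le1/3$ and $B_{11}\ge B_{12}$.*

Up to lower order terms, $n\delta_a$ is the statistical dimension [2] of a hyperplane section of the positive orthant. The function $\psi$ also appears in Gardner's perceptron capacity [6].

## 4. Analysis of bounded normalizations

We first collect the properties of the graph that we need. Let $\Omega$ be the set of nodes with degree above $2\Delta\max B_{ab}$. Put
$$\Sigma_a=G^{-T}\operatorname{diag}_b(\pi_b\sigma_{ab}^2)\,G^{-1}.$$
This matrix is positive definite, and its $k$th diagonal entry is $q_{ak}$.

**Lemma 4.1.** *The following hold, the inequalities w.h.p. and the limits in probability.*

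(G1) *$\sum_{i\in\Omega}(1+d_i)\le n/\Delta^2$. Under Assumption 2.1, $\Omega$ is empty.*

(G2) *The principal submatrix of $E$ indexed by $\Omega^c$ has norm at most $C_0\sqrt\Delta$.*

(G3) *Over $i\in C_a$, the averages of $\zeta_i$ and $\zeta_i^T\zeta_i$ tend to $0$ and $\Sigma_a$. The average of $\|\zeta_i\|^4$ is at most $C_0$.*

*Proof.* By Chernoff's bound, the sum in (G1) has expectation at most $C_0ne^{-c_0\Delta}$. Markov's inequality gives (G1), and Theorem 2.1 then gives (G2).

The entries of row $i$ of $\varepsilon EZ$ are independent centered and scaled binomials, up to a shift $O(\varepsilon)$. They have bounded moments of every order, and variances tending to $\pi_b\sigma_{ab}^2$. Rows $i\ne j$ become independent when the term $E_{ij}$ is deleted, which changes each by $O(\varepsilon)$. Hence fixed polynomials in $\zeta_i$ and in $\zeta_j$ have covariance $O(\varepsilon)$. Chebyshev's inequality gives (G3). ∎

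In this section and the next we work along a deterministic sequence of graphs satisfying (G1)–(G3) with ordinary limits. This suffices: if a conclusion failed with probability bounded away from zero, we could select such a sequence along which it fails.

By definition,
$$AZ/\Delta=(Z+\varepsilon\zeta)G.\tag{4.1}$$
By (G2), every vector $f$ that vanishes on $\Omega$ satisfies
$$Af/\Delta=ZG\bar f+O(\varepsilon\|f\|_n)\quad\text{on }\Omega^c.\tag{4.2}$$
The fourth moment bound shows that deleting $o(n)$ rows does not change the limits in (G3). So if $|J^c|=o(n)$, then uniformly in $h\in\mathbb R^K$ and $m\in\mathbb R$,
$$\frac1{n\pi_a}\sum_{i\in C_a\cap J}(\zeta_ih-m)^2\ge(1-o(1))\,h^T\Sigma_ah.\tag{4.3}$$

As in [16], one step of power iteration approximates the eigenvectors well enough.

**Lemma 4.2.** *Suppose that $0\le x_i\le L$, that $x$ vanishes on $\Omega$, and that the class means of $x_i^2$ are at least $1/L$. Let $w_i$ be $x_i^2$ divided by its class mean. Then the leading subspace of $XAX$ has a basis*
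$$U=X(Z+\varepsilon\zeta(w))+O(\varepsilon^2).\tag{4.4}$$
*If $\Omega$ is empty and $X,Y\in\mathcal D_L$, the same holds for $XAY$, with $w_i$ equal to $x_iy_i$ divided by its class mean. The error is uniform for fixed $L$.*

*Proof.* Let $M=XAX/\Delta$, and let $\Theta$ be the diagonal matrix of class means of $x_i^2$. By (G2), $M$ is within $O(\varepsilon)$ in operator norm of $XZBZ^TX/n$. The nonzero eigenvalues of this matrix are those of $G\Theta$, whose inverse is bounded. By Weyl's inequality, the projector $\mathcal P$ onto the leading subspace satisfies $\|(I-\mathcal P)M\|=O(\varepsilon)$.

Direct multiplication gives
$$U_0:=MXZ(G\Theta)^{-1}=X(Z+\varepsilon\zeta(w))=XZ+O(\varepsilon).$$
The first expression gives $(I-\mathcal P)U_0=O(\varepsilon)$, and hence $(I-\mathcal P)XZ=O(\varepsilon)$. Since $\mathcal P$ commutes with $M$, the first expression now gives $(I-\mathcal P)U_0=O(\varepsilon^2)$. Take $U=\mathcal PU_0$, which has rank $K$ because $Z^TX^2Z/n=\operatorname{diag}(\pi)\Theta$.

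For $XAY$, apply this result to $(XY)^{1/2}$ and multiply by $(XY^{-1})^{1/2}$. ∎

**Lemma 4.3.** *Fix $t_a>0$ and $h_a\in\mathbb R^K$, and put $s_a=\pi_at_a^2$. Suppose that $x$ is bounded, nonnegative and zero on $\Omega$, and that $x_i=t_a(1-\varepsilon\zeta_ih_a)+o(\varepsilon)$ on each $C_a$. Then, with $e_a$ the $a$th unit vector,*
$$\Delta V_a(XAX)\to(e_a-h_a)^T\Sigma_a(e_a-h_a)+\sum_{k\ne a}\frac{s_a}{s_k}q_{ak}.\tag{4.5}$$

*Proof.* We first check that $\zeta(w)=\zeta+o(1)$ on $\Omega^c$. Since $w=\mathbf 1_{\Omega^c}+o(1)$, (G2) handles the columns of $E$ outside $\Omega$. The columns in $\Omega$ contribute $o(1)$, because
$$\sum_{i\notin\Omega}(A\mathbf 1_\Omega)_i^2\le C_0\Delta\sum_{j\in\Omega}d_j\le C_0n/\Delta,\qquad\rho_n|\Omega|\le1/\Delta.$$
Next, $x-Zt$ has bounded entries and is $o(1)$. The fourth moment bound therefore gives $(X-\operatorname{diag}(Zt))\zeta=o(1)$. So on $C_a$, equation (4.4) reads
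$$U_{ia}=t_a+\varepsilon t_a\zeta_i(e_a-h_a)+o(\varepsilon),\qquad U_{ik}=\varepsilon t_a\zeta_{ik}+o(\varepsilon)\quad(k\ne a).$$
Dividing column $k$ by $\sqrt{ns_k}$ gives a basis with Gram matrix $I+o(1)$. Now apply (G3). ∎

The first term of (4.5) is the radial noise, and the second is the angular noise.

### 4.1. Derivation of the optimal normalization

*Proof of Theorem 3.1(b).* Put $t_a=\sqrt{s_a/\pi_a}$. For $i\in C_a$, set $x_i=t_a(1-\varepsilon\zeta_{ia})$, unless $i\in\Omega$ or $\varepsilon|\zeta_{ia}|>1$, in which case set $x_i=0$. By (G1) and the fourth moment bound, these exceptions change $x$ by $O(\varepsilon^2)$. Apply Lemma 4.3 with $h_a=e_a$. ∎

*Proof of Theorem 3.2.* Lemma 4.2 with $X=I$ gives a basis $U=Z+\varepsilon\zeta+O(\varepsilon^2)$. By (G3), $U^TU/n=\operatorname{diag}(\pi)+o(\varepsilon)$. Hence, up to a rotation,
$$\sqrt n\,Q=(Z+\varepsilon\zeta)\operatorname{diag}(\pi)^{-1/2}+o(\varepsilon).$$
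The function $v\mapsto1/\max(\|v\|,\frac12)$ is bounded and Lipschitz, and it is smooth near $e_a/\sqrt{\pi_a}$. Taylor expansion and the fourth moment bound give
$$x_i^{\rm lev}=\sqrt{\pi_a}\,(1-\varepsilon\zeta_{ia})+o(\varepsilon)\quad\text{on }C_a.$$
Lemma 4.3 applies with $h_a=e_a$ and $t_a=\sqrt{\pi_a}$, or with $t_a=\sqrt{s_a/\pi_a}$ after the adjustment. If $q$ is symmetric, constant $s$ is a minimizer, since $s_a/s_k+s_k/s_a\ge2$. ∎

*Proof of Corollary 3.3, given Theorem 3.1.* Let $\mu=(\alpha+(K-1)\gamma)/K$ and $\xi=(1-\theta)/K$. Then
$$G=\mu(\theta I+\xi\mathbf 1\mathbf 1^T),\qquad G^{-1}=(I-\xi\mathbf 1\mathbf 1^T)/(\mu\theta).$$
Here $q_{ak}=\sum_bG_{ab}((G^{-1})_{bk})^2$, which equals $\xi(1-\xi)/(\mu\theta^2)$ for $a\ne k$. Thus $V_*=K(K-1)\xi(1-\xi)/(\mu\theta^2)$. Lemma 4.3 with $X=I$ gives
$$\Delta V(A)\to\sum_{a,k}q_{ak}=\mu\|G^{-1}\|_F^2=\frac{K-1+\theta^2}{\mu\theta^2}.$$

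By (4.1), $d_i/(\Delta\mu)=1+\varepsilon\zeta_i\mathbf 1$, and w.h.p. this tends to one uniformly in $i$. So the degree power $p$ corresponds to $h_a=p\mathbf 1$. Since $\Sigma_a\mathbf 1=e_a/\mu$, the first term of (4.5) equals $q_{aa}-(2p-p^2)/\mu$. Summing over $a$ finishes the proof. ∎

## 5. Analysis of arbitrary symmetric normalizations

We now prove Theorem 3.1(a). Take any sequence of normalizations with $\Delta V\le R$, and scale $X$ so that $M=XAX/\Delta$ has norm one. Let $\mathcal L$ be the leading subspace and $\mathcal P$ its projector. Since $\mathcal P$ and $\Pi$ have equal rank,
$$\|(I-\Pi)\mathcal P\|_F=\|(I-\mathcal P)\Pi\|_F=\sqrt V=O(\varepsilon).\tag{5.1}$$
Lemma 4.2 is unavailable, because we have neither bounded weights nor a spectral gap. We derive substitutes from (5.1).

**Lemma 5.1.** *There are a bounded vector $t\in[0,\infty)^K$ with $\max_at_a\ge c_0$, and a set $J_1\subset\Omega^c$ with $|J_1^c|=O(n/\Delta)$, such that $x_i\le C_0$ for $i\in J_1$ and $x=Zt+O(\varepsilon)$ on $J_1$.*

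*Proof.* Since $M$ preserves $\mathcal L$, (5.1) gives $\|(I-\Pi)M\Pi\|=O(\varepsilon)$. Thus the row sums $\omega=M\mathbf 1$ satisfy
$$\omega=Z\bar\omega+O(\varepsilon),\qquad\|\omega\|_n\le1.\tag{5.2}$$
Let $v\in\mathcal L$ be a unit eigenvector with eigenvalue $\pm1$, and let $\pi_0=\min_a\pi_a$. Then $|(\Pi v)^TM\Pi v|\to1$, and the entries of $\Pi v$ are at most $(n\pi_0)^{-1/2}$ in absolute value. As $M$ has nonnegative entries,
$$\mathbf 1^TM\mathbf 1\ge(1-o(1))n\pi_0.\tag{5.3}$$

Let $H$ consist of the $\lceil n\pi_0^2/64\rceil$ nodes of largest weight, and let $m=\min_Hx_i$. We have $\mathbf 1_H^TM\mathbf 1\le\sqrt{n|H|}$. Hence, for large $n$,
$$n\pi_0/2\le\mathbf 1_{H^c}^TM\mathbf 1_{H^c}\le m^2\,\mathbf 1^TA\mathbf 1/\Delta\le C_0m^2n.$$
So $m\ge c_0$.

Apply (4.2) to $\mathbf 1_{H\setminus\Omega}$. Since $B$ has positive entries, $(Ax)_i/\Delta\ge c_0$ for all but $O(n/\Delta)$ nodes. By (5.2), $\omega_i=x_i(Ax)_i/\Delta$ is bounded for all but $O(n/\Delta)$ nodes. Removing these exceptions and $\Omega$ leaves a set $J_1$ on which $x$ is bounded.

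Because $\|M\|=1$ and $\mathbf 1_{J_1^c}=O(\varepsilon)$,
$$XAx_{J_1}/\Delta=M\mathbf 1_{J_1}=Z\bar\omega+O(\varepsilon).$$
By (4.2), $Ax_{J_1}/\Delta=Zg+O(\varepsilon)$ on $J_1$ for some $g\in\mathbb R^K$. Here $c_0\le g_a\le C_0$, since $J_1$ contains most of $H$. Take $t_a=\bar\omega_a/g_a$. Equation (5.3) gives $\max_at_a\ge c_0$. ∎

Relabel the classes so that $t_1\ge c_0$, and put $T=\operatorname{diag}(t)$. The $O(n/\Delta)$ exceptional nodes may still be adjacent to a constant fraction of the graph. The next lemma shows that those with very large weights are not.

**Lemma 5.2.** *Let $\ell=\Delta^{1/8}$ and $J_2=\{i\notin\Omega:x_i\le\ell\}$. There is $J\subset J_1\subset J_2$ with $|J^c|=o(n)$ such that every $i\in C_a\cap J$ has all its neighbors in $J_2$ and satisfies $|x_i-t_a|\le\Delta^{-1/4}$.*

*Proof.* Let $H=\{j\in C_1\setminus\Omega:x_j<t_1/2\}$. By Lemma 5.1, $|H|=O(n/\Delta)$. Entrywise,
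$$Ax\ge\tfrac12t_1\,(A\mathbf 1_{C_1}-A\mathbf 1_H-A\mathbf 1_\Omega).$$
Let $g_0=\min_aG_{a1}$. Each of the following holds for all but $O(n/\Delta^2)$ nodes $i$:

- $(A\mathbf 1_{C_1})_i\ge3g_0\Delta/4$, by (4.1) and the fourth moment bound;
- $(A\mathbf 1_H)_i\le g_0\Delta/4$, since (4.2) gives $A\mathbf 1_H/\Delta=O(\varepsilon^2)$ on $\Omega^c$;
- $(A\mathbf 1_\Omega)_i=0$, by (G1).

Where all three hold, $x_i\le C_0\omega_i$. By (5.2), the number of nodes with $x_i>\ell$ is therefore
$$O(n/\Delta^2)+O(n/(\Delta\ell^2))=O(n\Delta^{-5/4}).$$
Those outside $\Omega$ have $O(n\Delta^{-1/4})$ neighbors in total, and $\Omega$ has at most $n/\Delta^2$ neighbors. Remove all these neighbors from $J_1$. Also remove the $O(n\Delta^{-1/2})$ nodes with $|x_i-t_a|>\Delta^{-1/4}$. ∎

We can now expand $Mv$ for $v\in\mathcal L$ with $\|v\|_n=O(1)$. By (5.1), $v=Z\bar v+O(\varepsilon)$. Lemma 5.1 gives $x_{J_2}=Zt+O(\ell\varepsilon)$, and so
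$$f:=(Xv)_{J_2}=ZT\bar v+O(\ell\varepsilon).\tag{5.4}$$
For $i\in J$ we have $(Mv)_i=x_i(Af)_i/\Delta$. Write $f=(ZT\bar v)_{\Omega^c}+f'$, where $f'$ vanishes on $\Omega$ and is $O(\ell\varepsilon)$. Nodes of $J$ have no neighbors in $\Omega$, so (4.1) applies to the first part. Equation (4.2) applies to the second. With $h=GT\bar v$ and $p=h+G\bar{f'}$, we obtain
$$(Mv)_i=x_i(p_a+\varepsilon\zeta_ih)+O(\ell\varepsilon^2)\quad\text{on }C_a\cap J,\qquad\|p-h\|=O(\ell\varepsilon).\tag{5.5}$$

Some $t_a$ might still tend to zero. The next lemma will rule this out.

**Lemma 5.3.** *Every eigenvalue $\lambda$ of $M$ on $\mathcal L$ satisfies $|\lambda|\ge c_0$.*

*Proof.* We first show that $|\lambda|\ge c_0\varepsilon$. Let $A'$ and $E'$ be the principal submatrices indexed by $C_1\cap J$. By (4.2), this set spans at least $c_0n\Delta$ edges, so $\|E'\|_F^2\ge c_0n\Delta$. Since $\|E'\|\le C_0\sqrt\Delta$, the $(K+1)$th singular value of $E'$ is at least $c_0\sqrt\Delta$. The same bound holds for the $K$th singular value of $A'$, because $A'-E'$ has rank one. The weights on $C_1\cap J$ are at least $t_1/2$, so the $K$th singular value of $M$ is at least $c_0\varepsilon$.

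Now let $Mv=\lambda v$, with $v\in\mathcal L$ and $\|v\|_n=1$. Divide (5.5) by $x_i$ on $C_1\cap J$. The left side becomes $\lambda\bar v_1/t_1+O(|\lambda|\varepsilon)$. Hence $\zeta_ih$ equals a constant plus $O(|\lambda|+\ell\varepsilon)$ on this set. By (4.3), $\|h\|=O(|\lambda|+\ell\varepsilon)$. Since $G$ is invertible, (5.4) gives $f=O(|\lambda|+\ell\varepsilon)$.

We have $\|v_J\|_n\to1$, and $A$ restricted to $\Omega^c$ has norm $O(\Delta)$. Therefore
$$(1-o(1))|\lambda|=\frac{|v_J^TMv|}n=\frac{|f_J^TAf|}{n\Delta}\le C_0\big(\lambda^2+\Delta^{-3/4}\big).$$
By the first paragraph, $\Delta^{-3/4}=o(|\lambda|)$. The lemma follows. ∎

### 5.1. Derivation of the lower bound

*Proof of Theorem 3.1(a).* By (5.1), for each $k$ there is a unique $u^{(k)}\in\mathcal L$ with class means $e_k$, and $u^{(k)}=\mathbf 1_{C_k}+O(\varepsilon)$. By Lemma 5.3, $u^{(k)}=Mv$ for some $v\in\mathcal L$ with $\|v\|_n=O(1)$. Apply (5.5) to this $v$. The vectors $p$ and $h$ are bounded, and comparing the two sides gives
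$$t_ap_a=\mathbb 1\{a=k\}+O(\varepsilon).$$
The case $a=k$ shows that $t_k\ge c_0$, and this holds for every $k$. It follows that $p_a=O(\varepsilon)$ for $a\ne k$, and that $h=e_k/t_k+o(1)$.

On $C_a\cap J$, $x_i-t_a$ tends to zero uniformly. So for $a\ne k$, (5.5) becomes
$$u_i^{(k)}=t_ap_a+\varepsilon\,\frac{t_a}{t_k}\,\zeta_{ik}+o(\varepsilon)\quad\text{on }C_a\cap J.$$
The mean of $u^{(k)}$ over $C_a$ is zero, and (4.3) gives
$$\frac\Delta n\sum_{i\in C_a}\big(u_i^{(k)}\big)^2\ge\pi_a\frac{t_a^2}{t_k^2}\,q_{ak}-o(1).$$
The vectors $u^{(k)}/\sqrt{n\pi_k}$ have Gram matrix $I+o(1)$. Summing over $k\ne a$ proves (a) with $s_a=\pi_at_a^2$.

Finally, (a) with $R=V_*+1$, together with (b), gives the limit of the infimum. ∎

## 6. Analysis of two-sided normalizations

In this section $K=2$ and Assumption 2.1 holds, so w.h.p. $\Omega$ is empty. In (4.4), a small variance forces $x$ to be nearly constant on each class. But $Y$ now lets $w$ range over
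$$\mathcal K_L=\{w\in[1/L,L]^n:\bar w=(1,1)\}.$$

Put $W_{ij}=E_{ij}/\sqrt{nP_{ij}(1-P_{ij})}$ for $i\ne j$, and $W_{ii}=0$. By (G2), $\|W\|\le C_0$ w.h.p. Uniformly over $\mathcal K_L$,
$$\zeta_{ik}(w)=\sum_b\sigma_{ab}(G^{-1})_{bk}\,(Ww_{C_b})_i+o(1)\quad\text{on }C_a.\tag{6.1}$$
Let $\Gamma$ be diagonal, with entries $-1/(\pi_1\nu_{11})$ on $C_1$ and $1/(\pi_2\nu_{12})$ on $C_2$. With $\kappa=B_{11}B_{12}/\det B$, the angular noise of the first class is
$$\zeta_{i2}(w)=\kappa\,(W\Gamma w)_i+o(1)\quad\text{on }C_1.\tag{6.2}$$
We ask when this can be made small. The second class is treated symmetrically.

We begin with a GOE matrix $\widetilde W$ whose off-diagonal entries have variance $1/n$.

**Lemma 6.1.** *Let $\Pi_0$ be a deterministic orthogonal projector of rank $m$, where $m/n\to p\in(0,1)$. Put $N_L=\min_{w\in\mathcal K_L}\|\Pi_0\widetilde W\Gamma w\|_n$. If $p>\delta_1$, then for every $L$,*
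$$N_L\ge\|\Gamma\mathbf 1\|_n\big(\sqrt p-\sqrt{\delta_1}\big)-o_P(1).$$
*If $p<\delta_1$, then $N_L=o_P(1)$ for some $L$.*

*Proof.* We first couple $\widetilde W$ with an $m\times n$ standard Gaussian matrix $\Xi$ so that
$$\sup_{\|u\|=1}\Big|\,\|\Pi_0\widetilde Wu\|-n^{-1/2}\|\Xi u\|\,\Big|=o_P(1).\tag{6.3}$$
By orthogonal invariance we may take $\Pi_0$ to select the first $m$ rows, $[\widetilde W_1,\widetilde W_2]$, where $\widetilde W_1$ is square. Write the polar decomposition $\widetilde W_1=O_1|\widetilde W_1|$ and multiply on the left by $O_1^T$. This gives $|\widetilde W_1|$ followed by an independent Gaussian block. Do the same to $n^{-1/2}\Xi$.

The two square blocks obtained have orthogonally invariant laws. Their spectral distributions tend to the same quarter-circle law on $[0,2\sqrt p]$, and their norms tend to $2\sqrt p$. So their ordered eigenvalues differ by $o_P(1)$ uniformly. Using the same Haar eigenvectors and the same second block proves (6.3).

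Let $\nu$ be the vector equal to $\nu_{11}$ on $C_1$ and $-\nu_{12}$ on $C_2$. Let $\tau$ attain the minimum defining $\delta_1$. Every $u\in\Gamma\mathcal K_L$ has the same signs, and its entrywise absolute value satisfies $\nu^T|u|=0$. For a standard normal vector $h$, it follows that
$$h^T|u|\le\|(h+\tau\nu)_+\|\,\|u\|=\sqrt n\,\big(\sqrt{\delta_1}+o_P(1)\big)\|u\|.$$
Also $\|u\|\ge\|\Gamma\mathbf 1\|$. Theorem 2.2, with $\mathcal S=\Gamma\mathcal K_L$ and $\mathcal T$ the unit sphere of $\mathbb R^m$, now gives the first claim. The fixed signs are absorbed into $h$.

For the second claim, let $u^0=(h+\tau\nu)_+$. The first-order condition for $\tau$ gives $\nu^Tu^0=o_P(n)$. Hence the class means of $u^0$ are asymptotically proportional to those of $|\Gamma\mathbf 1|$, and
$$h^Tu^0/\|u^0\|=\sqrt n\,\big(\sqrt{\delta_1}+o_P(1)\big).$$
Clip $u^0$ to $[\eta,1/\eta]$, and rescale each class to have the same mean as $|\Gamma\mathbf 1|$. The constant $\sqrt{\delta_1}$ in the last display changes by an amount that vanishes with $\eta$. So for some $L$, w.h.p. there is $u\in\Gamma\mathcal K_L$ with $h^T|u|>\|g\|\|u\|$, where $g$ is standard normal in $\mathbb R^m$.

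Apply Theorem 2.2 to $\Xi^T$, with the two sets exchanged. It shows that w.h.p. $\max_{u\in\Gamma\mathcal K_L}z^T\Xi u\ge0$ for every unit vector $z$. By the separation theorem, the compact convex set $\Xi\Gamma\mathcal K_L$ contains the origin. ∎

We transfer this result to $W$ by Lindeberg's method, as in [4, 10]. The transfer needs a loss with bounded derivatives, so put $\phi(y)=2\Lambda(\sqrt{\Lambda^2+y^2}-\Lambda)$. This function is convex, has three bounded derivatives, and satisfies
$$\tfrac12\min(y^2,\Lambda^2)\le\phi(y)\le\min(y^2,2\Lambda|y|),\qquad|\phi'(y)|\le2|y|.\tag{6.4}$$
For fixed $L,\Lambda$ and $R\ge0$, define
$$F(W)=\min_{w\in\mathcal K_L,\ |m|\le R}\ \frac1n\sum_{i\in C_1}\phi\big((W\Gamma w)_i-m\big).$$

**Lemma 6.2.** *Fix $y$ and $\eta>0$. If $F(\widetilde W)\ge y$ w.h.p., then $F(W)\ge y-\eta$ w.h.p. If $F(\widetilde W)\le y$ w.h.p., then $F(W)\le y+\eta$ w.h.p.*

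*Proof.* The diagonal of $\widetilde W$ has norm $o_P(1)$ and can be dropped. Both matrices have bounded norm w.h.p. Up to an arbitrarily small error, we may therefore restrict $(w,m)$ to a deterministic net of size $e^{C_0n}$. Replace the minimum over the net by
$$F_b=-\frac1{bn}\log\sum_{(w,m)}\exp\Big(-b\sum_{i\in C_1}\phi\big((W\Gamma w)_i-m\big)\Big).$$
This adds an error of at most $C_0/b$, which is small for large fixed $b$.

Each variable $W_{ij}=W_{ji}$ enters at most two residuals, with bounded coefficients. So if $\chi$ is smooth with bounded derivatives, the first three derivatives of $\chi(F_b)$ in this variable are $O(1/n)$. Replace the entries one at a time by Gaussians with the same mean and variance. By Taylor's theorem, $\mathbb E\chi(F_b)$ changes by
$$O(1/n)\sum_{i<j}\big(\mathbb E|W_{ij}|^3+n^{-3/2}\big)=O(\varepsilon).$$
Taking $\chi$ to be a smoothed step function proves both claims. ∎

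The loss $\phi$ undercounts large residuals. In a sparse graph, a few rows could carry most of the squared error. Part (b) of the next lemma excludes this by leaving out sets of nodes.

**Lemma 6.3.** *Call $H$ small if $|H|\le n\Delta^{-1/4}$.*

(a) *If $\pi_1>\delta_1$, there is $c_0>0$ such that for every $L$, w.h.p.,*
$$\frac1n\sum_{i\in C_1\setminus H}\big((W\Gamma w)_i-m\big)^2\ge c_0$$
*for all $w\in\mathcal K_L$, all real $m$ and all small $H$.*

(b) *If $\pi_1<\delta_1$, there are $L$ and $C_0$ such that for every $\lambda\in(0,1)$, w.h.p. some $w\in\mathcal K_L$ satisfies*
$$\|(W\Gamma w)_{C_1}\|_n^2\le C_0\lambda,\qquad\|(Ww_{C_b})_H\|_n^2\le C_0\lambda$$
*for $b=1,2$ and all small $H$.*

*Proof of (a).* Choose $p\in(\delta_1,\pi_1)$ and put $c_*=\frac12\|\Gamma\mathbf 1\|_n(\sqrt p-\sqrt{\delta_1})$. Fix $L$, and let $0<\vartheta<\pi_1-p$. For $H\subset C_1$ of size $\lfloor\vartheta n\rfloor$, let $\Pi_H$ project onto the vectors that are supported on $C_1\setminus H$ and sum to zero.

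The law of $\min_w\|\Pi_H\widetilde W\Gamma w\|_n$ does not depend on $H$. By Lemma 6.1, its median is eventually at least $3c_*/2$. It is an $O(L/\sqrt n)$-Lipschitz function of independent standard Gaussians. So it is below $c_*$ with probability at most $e^{-c_Ln}$, where $c_L>0$ does not depend on $\vartheta$. For small $\vartheta$, a union bound shows that w.h.p. it is at least $c_*$ for every such $H$.

Choose $\Lambda$ with $\vartheta\Lambda^2\ge c_*^2$. For any $(w,m)$, either more than $\vartheta n$ residuals exceed $\Lambda$ in absolute value, or all such residuals lie in one of the sets $H$. In both cases (6.4) bounds the objective below by $c_*^2/2$. By Lemma 6.2, $F(W)\ge c_*^2/3$ w.h.p., for every fixed $R$.

In the sum in (a), the minimizing $m$ is bounded by some $R=R(L)$. For $|m|\le R$, a small set of rows contributes $O(\Lambda\Delta^{-1/8})=o(1)$ to the objective of $F$, by (6.4) and Cauchy–Schwarz. Since $\phi(y)\le y^2$, the claim holds with $c_0=c_*^2/4$. This constant does not depend on $L$. ∎

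*Proof of (b).* Take $L$ from Lemma 6.1, with $\Pi_0$ the coordinate projector onto $C_1$, and take $R=0$. By Lemma 6.2, $F(W)=o_P(1)$ for every fixed $\Lambda$. Put $\vartheta=\lambda^4$. The constants below may depend on $L$, but not on $\lambda$ or $\Lambda$.

For a set $H$ of nodes, let $W^H$ be $W$ with the rows and columns in $H$ set to zero. Let $w^H$ be the minimizer over $\mathcal K_L$ of
$$\Phi_H(w)=\frac1n\sum_{i\in C_1}\phi\big((W^H\Gamma w)_i\big)+\lambda\|w\|_n^2.$$
We claim that w.h.p., for $b=1,2$ and all $|H|\le\vartheta n$,
$$\|(Ww^H_{C_b})_H\|_n^2\le C_0\sqrt\vartheta.\tag{6.5}$$

The columns in $H$ contribute at most $\|W\|L\sqrt\vartheta$ to the norm. For the other columns, put $S_i=\sum_{j\in C_b\setminus H}W_{ij}w_j^H$ for $i\in H$. Given $W^H$, these variables are independent, and Bernstein's inequality gives
$$\mathbb P(|S_i|>y\mid W^H)\le2\exp\big(-c_0\min(y^2,y\sqrt\Delta)\big).$$
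When $\Omega$ is empty, $|S_i|\le L'\sqrt\Delta$ for a constant $L'$. The truncated variables $S_i'=\min(|S_i|,L'\sqrt\Delta)$ satisfy $\mathbb E[e^{c_0S_i'^2}\mid W^H]\le2$. Hence
$$\mathbb P\Big(\sum_{i\in H}S_i'^2>yn\Big)\le2^{\vartheta n}e^{-c_0yn}.$$
There are at most $(e/\vartheta)^{\vartheta n}$ sets $H$. Taking $y=C_0\sqrt\vartheta$ proves (6.5).

Now let $w=w^\varnothing$. Deleting the columns in $H$ changes the residual vector by at most $C_0\sqrt\vartheta$ in $\|\cdot\|_n$. By (6.4) and (6.5),
$$\Phi_H(w)\le\Phi_\varnothing(w)+C_0\sqrt\vartheta,\qquad\Phi_\varnothing(w^H)\le\Phi_H(w^H)+C_0\sqrt\vartheta.$$
Since $\Phi_\varnothing(w)\le\Phi_\varnothing(w^H)$, strong convexity gives
$$\lambda\|w-w^H\|_n^2\le\Phi_H(w)-\Phi_H(w^H)\le C_0\sqrt\vartheta.$$
Together with (6.5), this yields
$$\|(Ww_{C_b})_H\|_n^2\le C_0\lambda\qquad\text{whenever }|H|\le\vartheta n.\tag{6.6}$$
This includes the second bound in (b).

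Finally, $\Phi_\varnothing(w)\le F(W)+\lambda L^2\le2\lambda L^2$ w.h.p. Choose $\Lambda^2=4\lambda L^2/\vartheta$. By (6.4), at most $\vartheta n$ residuals exceed $\Lambda$ in absolute value, and (6.6) controls these. The others contribute at most $4\lambda L^2$ to $\|(W\Gamma w)_{C_1}\|_n^2$. ∎

### 6.1. Derivation of the threshold

*Proof of Theorem 3.4(a).* Let $X,Y\in\mathcal D_L$. We may assume that $\Delta V\le1$. Take the basis (4.4), in which $w\in\mathcal K_{L^4}$. Since $(I-\Pi)U=O(\varepsilon)$, we have $x=Zt+O(\varepsilon)$ with $t=\bar x$. Hence $U^TU/n=\operatorname{diag}(\pi_at_a^2)+o(1)$.

The set $H$ of nodes where $|x_i-t_a|>\Delta^{-1/4}$ is small. By (6.2),
$$U_{i2}=\varepsilon t_1\kappa\,(W\Gamma w)_i+o(\varepsilon)\quad\text{on }C_1\setminus H.$$
Lemma 6.3(a) gives $\Delta V_1\ge c_0t_1^2/t_2^2-o(1)$, with $c_0$ independent of $L$. Exchanging the classes gives $\Delta V_2\ge c_0t_2^2/t_1^2-o(1)$. The sum is at least $2c_0-o(1)$, uniformly over $X$ and $Y$. ∎

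**Remark.** If $w=\mathbf 1+o(1)$, then $\zeta(w)=\zeta+o(1)$. The same proof, with (4.3) in place of Lemma 6.3, then gives $\Delta V\ge V_*-o_P(1)$ for any $K$. In particular, the random walk matrix $D^{-1}A$ obeys the floor of Theorem 3.1.

*Proof of Theorem 3.4(b).* Suppose that $\pi_1<\delta_1$, and take $w$ from Lemma 6.3(b). Put $t_1=1$ and $t_2=\lambda^{1/4}$. Let $H$ consist of the nodes $i\in C_a$, $a=1,2$, with $\varepsilon|\zeta_{ia}(w)|>1/2$. Since $\|\zeta(w)\|_n\le C_0$, we have $|H|=O(n/\Delta)$. For $i\in C_a$, define
$$x_i=\begin{cases}t_a/(1+\varepsilon\zeta_{ia}(w)),&i\notin H,\\ t_a,&i\in H,\end{cases}\qquad y_i=w_i/x_i.$$
These weights lie in a compact subinterval of $(0,\infty)$ that does not depend on $n$.

The basis (4.4) satisfies $U^TU/n\to\operatorname{diag}(\pi_at_a^2)$. Up to $O(\varepsilon^2)$, the entry $U_{ia}$ equals $t_a$ on $C_a\setminus H$ and $t_a(1+\varepsilon\zeta_{ia}(w))$ on $C_a\cap H$. Up to the same error, $|U_{ik}|\le2\varepsilon t_a|\zeta_{ik}(w)|$ for $k\ne a$. By (6.1), (6.2) and Lemma 6.3(b),
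$$\Delta V\le C_0\Big(\lambda+\lambda\,\frac{t_1^2}{t_2^2}+\frac{t_2^2}{t_1^2}\Big)+o(1)\le3C_0\sqrt\lambda+o(1).$$
The constant does not depend on $\lambda$, which can be taken arbitrarily small. ∎

*Proof of Corollary 3.5.* The function minimized in $\delta_a$ equals $1/2$ at $\tau=0$. If $\pi_1=\pi_2$ and $\nu_{a1}\ne\nu_{a2}$, its derivative there is nonzero, so $\delta_a<1/2$. Since $\nu_{ab}$ is strictly increasing in $B_{ab}$, this proves the first claim.

Now let $\pi_1\le1/3$ and $\nu_{11}\ge\nu_{12}$. For $\tau<0$, the function minimized in $\delta_1$ exceeds $\pi_2/2\ge\pi_1$. For $\tau\ge0$, it exceeds
$$\pi_1\big[\psi(\tau\nu_{11})+\psi(-\tau\nu_{11})\big]=\pi_1(1+\tau^2\nu_{11}^2).$$
The minimum is attained, so $\delta_1>\pi_1$. ∎

## 7. Summary and discussion

The variance reduction found in [16] has an exact limit among symmetric normalizations. Node weights can remove the radial noise and redistribute the angular noise, and knowledge of the labels does not allow more. In the symmetric two-class model, leverage scores reach this limit, while the best power of the degrees misses it by a factor of two.

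Symmetry is essential to the bound. Below the threshold of Theorem 3.4, two-sided weights have enough freedom to fit the noise of an entire class. That construction uses the labels and is not proposed as a clustering method. It shows that within-class variance can be overfitted, so comparisons based on it must specify which normalizations are allowed.

Several questions remain open. Unlike Theorem 3.1, the lower bound in Theorem 3.4 assumes bounded weights, although its constant does not depend on the bound. We have not found the best such constant, treated the boundary $\pi_a=\delta_a$, or located the two-sided threshold for $K\ge3$. Additive regularization, and edge weights that do not factor over nodes, lie outside Definition 2.2.
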